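# Recovery of Planted Projected Clusters by Projective ART: The Node Threshold of the PART Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The projective adaptive resonance theory (PART) network was designed to find clusters in unknown coordinate subspaces, but the evidence that it does so has been experimental. This paper proves recovery, and determines its cost, for independent inputs drawn from a fixed number of narrow planted clusters in $m$ dimensions, with independent coordinates and a positive fraction of outliers. The vigilance must be at least a large multiple of $\log m$, at most the smallest cluster dimension, much smaller than $m$, and outside an explicit small set of resonant values. We give an explicit number $n_*$ such that one pass over a long enough stream recovers every cluster when the number of nodes is much larger than $n_*$. If the clusters use disjoint coordinates, some cluster is missed when the number of nodes is much smaller. For real-valued data, the vigilance must also exceed the number of matches that a foreign input can be expected to make in a cluster's subspace. For uniform categorical data with disjoint subspaces this condition is not needed, and the exponent of $n_*$ is a relative entropy with a phase transition. In both cases $O(\log m)$ relevant coordinates suffice. On a uniform real background with a narrow matching window, tracking the matched pattern attains the best exponent among coordinatewise averaging rules, and tracking the input does not.**

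***Index Terms*—Adaptive resonance theory, data clustering, large deviations, neural networks, projected clustering.**

## I. Introduction

Clustering sorts unlabeled patterns into groups. When the patterns have many coordinates and only a few matter for each group, distances in the full space say little about the groups [3]. If a cluster is concentrated in $s$ of $m$ coordinates, membership changes the squared distance between two points by an amount of order $s$, while the irrelevant coordinates make it fluctuate by order $\sqrt m$. Methods such as CLIQUE [2] and PROCLUS [1] therefore search for the clusters and their coordinates together.

Cao and Wu [5] proposed a neural solution, PART. A node in its clustering layer compares an input with its template one coordinate at a time. It may learn the input only if at least $\rho$ coordinates match, and on learning it drops the coordinates that did not match. The number of clusters need not be known. In [6] they proved that the differential equations of the network carry out this algorithm.

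That theorem describes a single learning trial. The classical theory of adaptive resonance networks concerns the stability of categories and the number of presentations needed to reach it [7], [8], [10]; see the survey [4]. Neither shows that the categories are the clusters present in the data. The simulations in [5], [6] suggest that they are, provided that small categories are discarded and $\rho$ is small, yet large enough to rule out chance agreement. The discussion in [6] also asks what would change if the template tracked a matched pattern instead of the input.

The closest rigorous work concerns algorithms that sample groups of points independently. The DOC algorithm of Procopiuc, Jones, Agarwal and Murali [12] uses the fact that $O(\log m)$ points of one cluster reveal its coordinates. Olson and Lyons [11] lowered its exponent by testing the span of the sampled values. The random intersection trees of Shah and Meinshausen [13] apply a similar idea to binary data. We borrow this idea, and our comparison of learning rules parallels the improvement in [11]. Chen and Moitra [9] learn the distribution of a binary version of our data model by moments, with far fewer samples than PART generally needs.

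These analyses do not apply to PART, which does not choose its groups. They are formed by competition among all the nodes. An old node can intercept the inputs of a new one, a node can cover part of a cluster, and a foreign input can destroy coordinates that have already been found.

The purpose of this paper is to analyze this competition on planted data. Under the hypotheses of Section II, including a nonresonance condition on $\rho$, we obtain the following results.

a) One pass recovers all clusters once the number of nodes exceeds an explicit threshold $n_*$ by a growing factor. For real-valued data, with $\rho$ in a specified window, the subspaces are recovered exactly.

b) When the subspaces are disjoint, $n_*$ is also necessary, up to a constant factor.

c) For uniform categorical data, $n_*$ is a power of $m$ with an explicit exponent. The exponent is smallest at low vigilance, and it vanishes in a region that includes some clusters with $s\ll\sqrt m$.

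d) On a uniform real background with a narrow window, tracking the matched pattern lowers the threshold by a power of $m$, and no coordinatewise averaging rule has a better exponent.

To our knowledge, these are the first recovery guarantees for PART.

Section II describes the algorithm and the data. Section III states the main results, and Section IV proves them. Section V discusses the assumptions.

## II. Model of PART and of the Data

### A. The Algorithm

The clustering layer has $n$ nodes. Each committed node carries a set $D\subseteq\{1,\dots,m\}$ of dimensions and a template $z$. For an input $x$ it computes

$$X=\{i\in D:|x_i-z_i|\le\sigma\},\qquad r=|X|,\qquad T=\frac{Lr}{L-1+|D|},\tag{1}$$

where $L>1$. The node is *eligible* for $x$ if $r\ge\rho$. The eligible node with the largest $T$ wins, with ties broken by any rule that does not look ahead. The winner replaces $D$ by $X$ and $z_i$ by $\varphi(z_i,x_i)$.

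If no node is eligible, $x$ *founds* a new node, with $D=\{1,\dots,m\}$ and $z=x$. If no noncommitted node is left, $x$ goes to the outlier node. The founder and the inputs won by a node are its *members*.

We allow any measurable *averaging rule* $\varphi$, meaning that $\varphi(z,x)$ lies between $z$ and $x$. With *input tracking*,

$$\varphi(z,x)=(1-\alpha)z+\alpha x,\qquad 0\le\alpha\le1,\tag{2}$$

this is exactly the algorithm of [6, Appendix A]. By *matched-pattern tracking* we mean the Fuzzy ART rule [8],

$$\varphi(z,x)=(1-\alpha)z+\alpha\min(z,x),\qquad 0<\alpha\le1.\tag{3}$$

### B. The Data

We present $N\le m^A$ independent inputs, once each. An input has a hidden label $c\in\{0,1,\dots,k\}$ with probability $w_c>0$. Inputs with label $0$ are *outliers*.

Cluster $c\ge1$ has a set $S_c$ of $s_c$ relevant coordinates, and $S_0=\emptyset$. Given the label $c$, the coordinates are independent. For $i\notin S_c$, $x_i$ has a background law $F_i$. For $i\in S_c$, $x_i$ has an arbitrary law on an interval $J_{ci}$ of length at most $\tau\le\sigma$. Let $B$ be the set of coordinates relevant to no cluster, and put $b=|B|$.

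Let $g_{i,v}(z)$ be the probability that a template entry with value $z$ matches $v$ successive draws from $F_i$, being updated by $\varphi$ after each. Define

$$m_u=\sum_{i\in B}\int g_{i,u-1}\,dF_i,\qquad t=\max\{u:m_u>\rho\}.\tag{4}$$

Thus $m_u$ is the expected number of coordinates of $B$ that survive $u$ inputs.

We let $m\to\infty$. The quantities $k$, $w_c$, $L$, $A$, $q\in(0,1)$ and $\delta\in(0,1)$ are fixed, and everything else may depend on $m$. The large constants $C,C_0,K$ and the small constants $\varepsilon,\eta$ depend only on the fixed quantities. The values of $C$ and $\varepsilon$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. Our standing assumptions are the following.

(H1) Every interval of length $2\sigma+\tau$ has $F_i$-mass at most $q$, for every $i$.

(H2) $C_0\log m\le\rho\le\min_{c\ge1}s_c$.

(H3) $t\to\infty$.

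By (H1), $g_{i,v}\le q^v$ and $m_{u+1}\le qm_u$, so $t=O(\log m)$. For the uniform backgrounds considered below, (H3) says that $\rho=o(b)$.

### C. The Threshold

For a nonempty $U\subseteq\{1,\dots,k\}$ and $c\in U$, put

$$p_c(U)=\frac{w_c}{w_0+\sum_{e\in U}w_e},\qquad f_c=\left\lfloor\frac{\log(s_c/\rho)}{\log(1/q)}\right\rfloor,$$

$$\pi_c(U)=\mathbb P\{\mathrm{Bin}(t,1-p_c(U))\le f_c\},\qquad n_*=\max_U\min_{c\in U}\frac1{\pi_c(U)}.\tag{5}$$

We also write $p_*=\min_U\max_{c\in U}p_c(U)$. If $w_1\ge\dots\ge w_k$, then $p_*=\min_c w_c/(w_0+w_c+\dots+w_k)$.

We say that PART *recovers the clusters by time $H$* if there are distinct nodes $v_1,\dots,v_k$ with the following properties.

a) An input presented after the first $H$ joins $v_c$ if and only if its label is $c$.

b) At the end of the pass, $v_c$ has $D\subseteq S_c$, $|D|\ge\rho$, and $z_i\in J_{ci}$ for $i\in D$.

c) Every other node has at most $C\log m$ members.

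When $N\gg H+\log m$, discarding the small categories then leaves exactly $k$ categories and misplaces a vanishing fraction of the inputs. We say that PART *misses* cluster $c$ if no node has more than $C\log m$ members with label $c$.

We compare the two regimes

$$n/n_*\to\infty,\qquad H/(tn_*)\to\infty,\qquad N\ge H+C_0\log m,\tag{6}$$

and

$$\min(n,N/t)/n_*\to0.\tag{7}$$

## III. Main Results

Let $h$ be the maximum, over clusters $c\ne e$, of the number of $i\in S_c\cap S_e$ with $\operatorname{dist}(J_{ci},J_{ei})\le\sigma$. We take $h=0$ if $k=1$.

***Theorem 3.1 (Real-valued data):*** Assume (H1)–(H3), and assume that

$$q\max_c s_c+h\le(1-\delta)\rho,\tag{8}$$

$$m_u\notin[(1-\delta)\rho,(1+\delta)\rho]\quad\text{for all }u.\tag{9}$$

Then $n_*=p_*^{-t}$, and the following hold w.h.p.

i) Under (6), PART recovers the clusters by time $H$. All members of $v_c$ have label $c$, and its final set of dimensions is exactly $S_c$. With its final weights, $v_c$ is eligible for precisely those of the $N$ inputs that have label $c$.

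ii) If the sets $S_c$ are disjoint and (7) holds, PART misses some cluster.

Condition (8) prevents a node with $D=S_c$ from accepting foreign inputs. The next theorem removes it for categorical data, where the $s_c$ may then be of very different orders.

***Theorem 3.2 (Categorical data):*** Let every $F_i$ be uniform on $\{1,\dots,Q\}$, let $q=1/Q$ and $\sigma<1$, and let each $J_{ci}$ be a single value in $\{1,\dots,Q\}$. Assume (H2) and (H3), that the sets $S_c$ are disjoint with $s_c\le b$, and that

$$bq^{e_0}+\sum_{c=1}^k s_cq^{e_c}\notin[(1-\delta)\rho,(1+\delta)\rho]\quad\text{for all }e_0,\dots,e_k\in\{0,1,\dots,\infty\}.\tag{10}$$

Then $t=\lceil\log_Q(b/\rho)\rceil$, and the following hold w.h.p.

i) Under (6), PART recovers the clusters by time $H$, and each $v_c$ has fewer than $Q\rho$ dimensions.

ii) Under (7), PART misses some cluster.

*Remark 3.3:* The nonresonance conditions (9) and (10) exclude few values of $\rho$. Consider the integers in $[R,2R]$, with $R$ large and $\delta$ small. Since $m_{u+1}\le qm_u$, (9) excludes a fraction $O(\delta)$ of them. In (10), each term that matters is either below $\delta R$ or takes one of $O(\log(1/\delta))$ values. Hence (10) excludes a fraction $O(\delta\log^{k+1}(1/\delta))$. The constant $\delta$ may be taken arbitrarily small.

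The formula (5) has a simple meaning. While the clusters in $U$ remain undiscovered, a new node sees label $c$ with frequency about $p_c(U)$. It needs $t$ inputs to shed its irrelevant coordinates, and it can absorb $f_c$ foreign inputs without losing cluster $c$.

Put $I(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$ for $x>p$, and $I(x,p)=0$ otherwise.

***Corollary 3.4:*** In Theorem 3.2, let $s_c=m^{\beta_c+o(1)}$ and $\rho=m^{\gamma+o(1)}$, with $0\le\gamma\le\beta_c<1$. Then $n_*=m^{\kappa+o(1)}$, where

$$\kappa=\frac{1-\gamma}{\ln Q}\,\max_U\min_{c\in U}I\!\left(\frac{1-\beta_c}{1-\gamma},\,p_c(U)\right).\tag{11}$$

The exponent $\kappa$ is nondecreasing in $\gamma$. If every $U$ contains a $c$ with $1-\beta_c<(1-\gamma)p_c(U)$, then $n_*\to1$.

*Proof:* The number $\pi_c(U)$ is the probability of at least $t-f_c=(1-\beta_c+o(1))\log_Qm$ successes in $t=(1-\gamma+o(1))\log_Qm$ trials with success probability $p_c(U)$. The standard binomial tail estimate gives (11), and the law of large numbers gives the last claim. Decreasing $\gamma$ adds trials without changing the exponent $1-\beta_c$ of the target, which gives monotonicity. ∎

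This supports the advice in [6] to keep $\rho$ small. For example, take one cluster with $w_1=3/4$, and take $\gamma=0$. A power of $m$ nodes is needed when $\beta_1<1/4$, whereas any $n\to\infty$ suffices when $\beta_1>1/4$.

The learning rule enters Theorem 3.1 only through the numbers $m_u$. This lets us compare rules.

***Corollary 3.5:*** In Theorem 3.1, let every $F_i$ be uniform on $[0,1]$. Let $\sigma\in(0,1/4]$ and $\alpha$ be fixed, and let $\rho=m^{\gamma+o(1)}$ with $\gamma<1$. Put $\kappa(y)=(1-\gamma)\ln(1/p_*)/\ln(1/y)$.

i) For every averaging rule, $n_*\ge m^{\kappa(\sigma)-o(1)}$.

ii) For matched-pattern tracking, $n_*=m^{\kappa(\sigma)+o(1)}$.

iii) For input tracking, $m^{\kappa(2\sigma\chi)-o(1)}\le n_*\le m^{\kappa(2\sigma)+o(1)}$. Here $\chi=(\sin\vartheta)/\vartheta\ge2/\pi$ with $\vartheta=\pi\alpha\sigma/(1-2\sigma)$, and $\chi=1$ if $\alpha=0$. In particular, $\kappa(2\sigma\chi)>\kappa(\sigma)$.

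*Proof:* By (8), $b\sim m$. Since $n_*=p_*^{-t}$, it suffices to estimate the survival probability $P_u=m_u/b$ of one coordinate.

i) A coordinate survives if all $u$ values lie in $[0,\sigma]$. So $P_u\ge\sigma^u$.

ii) Take as variables the founding value and the successive differences $y=x-z\in[-\sigma,\sigma]$. This change of variables has Jacobian one. Under (3), the template stays fixed when $y\ge0$ and decreases by $\alpha|y|$ otherwise. The negative differences therefore have total size at most $1/\alpha$. Summing over their number $j$ gives

$$P_u\le\sum_j\binom{u-1}{j}\frac{\sigma^{u-1-j}}{\alpha^j\,j!}\le\sigma^{u-1}\exp\!\left(2\sqrt{u/(\alpha\sigma)}\right).$$

iii) Clearly $P_u\le(2\sigma)^{u-1}$. Let $\Psi(z)=\cos\bigl(\pi(z-\tfrac12)/(1-2\sigma)\bigr)$ on $[\sigma,1-\sigma]$, and $\Psi=0$ elsewhere. The cosine is nonpositive within distance $\sigma$ outside this interval. Hence, for $z\in[\sigma,1-\sigma]$,

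$$\int_{-\sigma}^{\sigma}\Psi(z+\alpha y)\,dy\ge2\sigma\chi\,\Psi(z).$$

Iterating gives $P_u\ge(2\sigma\chi)^{u-1}\int\Psi$. ∎

For the cluster sizes in [6, Table II], $p_*=0.2625$. With $\sigma=0.09$, $\alpha=0.1$ and $\gamma=0$, the exponents are about $0.78$ for input tracking and $0.56$ for matched-pattern tracking.

## IV. Proof of Main Theorems

We first outline the argument. A new node accepts any input until it has $t$ members. After that it is useless unless it has retained many relevant coordinates. The difficulty lies in nodes that have retained many, but too few to hold a cluster, since they intercept inputs and bias what later nodes see. We show that each such node wins a bounded number of inputs, and that their combined effect changes the threshold by at most a constant factor. For categorical data, we first reduce the network to a deterministic automaton driven by the labels.

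### A. Concentration

Let $Y$ be a sum of independent variables with values in $[0,d]$, where $d\le1$. For $0<\eta<1$, Bernstein's inequality implies that

$$|Y-\mathbb EY|\le\eta\sqrt d\,(\mathbb EY+\rho)\tag{12}$$

except with probability $2e^{-\eta^2\rho/3}$. We choose $\eta$ small, and then $C_0$ large.

For a node with $u$ members, let $\Phi_{u,v}=\sum_{i\in D\cap B}g_{i,v}(z_i)$, and put $\Phi_{0,v}=m_v$. Let $\mathcal A$ be the algebra of sets generated by $S_1,\dots,S_k$. Condition on the past and on the label $c$ of the next input $x$. Each of the following is then a sum of the above type.

(E1) For each node, including a prospective new one, and each $v\le N$: the value that $\Phi_{u+1,v}$ would take if the node learned $x$. It has mean $\Phi_{u,v+1}$, and $d=q^v$.

(E2) For each node and each $G\in\mathcal A$ disjoint from $S_c$: the number $|X\cap G|$.

(E3) For each such $G$ contained in some $S_e$: the number of $i\in G$ with $\operatorname{dist}(x_i,J_{ei})\le\sigma$.

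(E4) For each node: the number $r$.

Let $\mathcal E$ be the event that (12) holds for all these sums throughout the pass. There are $O(N^3)$ of them, so $\mathbb P(\mathcal E^c)\le1/(mN)$. By (H1), on $\mathcal E$ the count in (E2) satisfies

$$|X\cap G|\le(q+\eta)|D\cap G|+\eta\rho,\tag{13}$$

and the count in (E3) is at most $(q+\eta)|G|+\eta\rho$.

Below, probabilities are computed for events defined in terms of fresh inputs, and $\mathcal E$ is used only to deduce what the network does on those events. All counts are stopped at the first violation of $\mathcal E$. Since they are at most $N$, this contributes errors of at most $1/m$ to their expectations.

***Lemma 4.1:*** On $\mathcal E$, a node with $u$ members satisfies

$$\bigl||X\cap B|-m_{u+1}\bigr|\le C\eta(m_{u+1}+\rho).$$

*Proof:* Follow the chain $m_{u+1}=\Phi_{0,u+1},\Phi_{1,u},\dots,\Phi_{u+1,0}=|X\cap B|$. By (12), the step ending at second index $v$ multiplies $\Phi+\rho$ by a factor in $[1-\eta q^{v/2},1+\eta q^{v/2}]$. The series $\sum q^{v/2}$ converges. ∎

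### B. The Competition for Real-Valued Data

Assume the hypotheses of Theorem 3.1. By (8), $f_c=0$ and $s_c\le\rho/q$, so $n_*=p_*^{-t}$.

Call a node *young* if it has fewer than $t$ members, and *mature* otherwise. By (9) and Lemma 4.1, on $\mathcal E$,

$$|X\cap B|\ge\rho\ \text{ for young nodes},\qquad|X\cap B|\le(1-\tfrac34\delta)\rho\ \text{ for mature nodes}.\tag{14}$$

A young node is therefore eligible for every input, and no node is founded while one is young.

Call a node *$c$-pure* if all its members have the same label $c\ge1$. Such a node has $S_c\subseteq D$ and $z_i\in J_{ci}$ on $S_c$. It matches every input with label $c$ on all of $S_c$, so it is eligible for each of them. Hence there is at most one $c$-pure node at any time.

Put $\theta=(1-q)\delta/4$. A $c$-pure node is *settled* if $|D\setminus S_c|\le\theta\rho/2$, and cluster $c$ is then called settled too. By (14), a node cannot be settled before it has $t+1$ members. A node is *rich* if $|D\setminus B|\ge\delta\rho/2$ at the moment it becomes mature.

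***Lemma 4.2:*** There is a constant $K$ such that the following hold on $\mathcal E$.

a) If the input has label $c$, and either $c=0$ or the node is not $c$-pure, then $|X\cap S_e|\le(1-\delta/2)\rho$ for every $e$, and $r\le(1-\theta)|D|$.

b) A settled node of cluster $c$ wins every input with label $c$ and is eligible for no other. It therefore remains settled.

c) A mature node wins at most $K$ inputs while it is unsettled.

d) A mature node that is not rich is never eligible. A rich node has at most $K$ outliers among its first $t$ members. If the sets $S_c$ are disjoint, all but at most $K$ of these members have one label $c\ge1$.

*Proof:* a) List the members, followed by the current input. Let $c'$ be the label of the founder. If $c'=0$, let $y$ be the second entry. Otherwise, let $y$ be the first entry whose label differs from $c'$. Write $c''$ for the label of $y$. The set $X$ is contained in the set of coordinates matched by $y$. We split $S_e$ into three parts.

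- On $S_e\setminus S_{c''}$, apply (13) to $y$.
- On $S_e\cap S_{c''}\cap S_{c'}$, the template lies in $J_{c'i}$ when $y$ arrives. So $y$ matches at most $h$ coordinates.
- On $(S_e\cap S_{c''})\setminus S_{c'}$, apply (E3) to the founder if $y$ is the second entry. Otherwise the second entry has label $c'$, and we apply (13) to it.

Together with (8), this gives

$$|X\cap S_e|\le(q+\eta)s_e+2\eta\rho+h\le(1-\delta/2)\rho.$$

Now put $Y=|X\cap S_c|$. Since $|D|\ge\rho$, we have $Y\le(1-\delta/2)|D|$. By (13),

$$r\le Y+(q+\eta)(|D|-Y)+\eta\rho\le(1-\theta)|D|.$$

b) For label $c$, the settled node has $T/L\ge s_c/(L-1+s_c+\theta\rho/2)>1-\theta$ when $m$ is large. By a), every other node has $T/L\le1-\theta$. For any other label, a) gives $r\le(1-\delta/2)\rho+\theta\rho/2<\rho$.

c) After its first win as a mature node, $|D|\le(1+k/q)\rho$ by (14). A win that keeps the node $c$-pure reduces $|D\setminus S_c|$ according to (13), so a bounded number of such wins settle it. Any other win multiplies $|D|$ by at most $1-\theta$. Since $|D|\ge\rho$, the number of those wins is bounded too.

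d) The first claim follows from (14). Initially $|D\setminus B|\le k\rho/q$, and each outlier after the founder reduces this number according to (13). A bounded number of outliers bring it below $\delta\rho/2$. If the $S_c$ are disjoint, a rich node has $|D\cap S_c|\ge\delta\rho/(2k)$ for some $c$. The same argument applies to this set and the members whose label is not $c$. ∎

### C. Proof of Theorem 3.1

At each moment, let $U$ be the set of unsettled clusters. An input is *residual* if its label is in $U\cup\{0\}$. All other inputs go to settled nodes. An input won by a mature unsettled node is called a *steal*.

*Proof of i):* At most $H/t+1$ nodes are committed by time $H$. Decreasing $H$ if necessary, we may assume that $H/t+1\le n$.

*Step 1) Steals are rare.* Let $Z$ be the number of steals, and $R$ the number of rich nodes, up to time $H$. By Lemma 4.2, $Z\le KR$. The periods during which different nodes are young are disjoint. So at most $Z/(2K)\le R/2$ nodes see more than $2K$ steals while young.

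For each remaining rich node, the $t$ consecutive inputs beginning with its founder contain at most $3K$ outliers, because each outlier either joins the node or is a steal. Let $W$ count all windows of $t$ consecutive inputs, up to time $H$, with at most $3K$ outliers. On $\mathcal E$ we obtain

$$Z\le2KW,\qquad\text{where }\ \mathbb EW\le He^{-\varepsilon t}.\tag{15}$$

*Step 2) Old nodes are usually out of the way.* Call a time *idle* if no node is young and $U\ne\emptyset$. At an idle time, let $c$ be a heaviest cluster in $U$, so that $p_c(U)\ge p_*$. Let $\lambda$ be the conditional probability that some unsettled node is eligible for a fresh input with label $c$.

With conditional probability $w_c\lambda$, the next input is of this kind, and on $\mathcal E$ it is then a steal. By (15), the expected number of idle times up to $H$ with $\lambda>1/t$ is at most

$$Ct\,(He^{-\varepsilon t}+1/m)=o(H/t).\tag{16}$$

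*Step 3) All clusters settle.* Start a *trial* at the first idle time, freezing $U$, $c$ and the states of the unsettled nodes. The trial requires the next $t+K+1$ residual inputs to have label $c$, and requires that none of the frozen nodes be eligible for them. It ends at the first violation or on success. The next trial starts at the next idle time.

If $\lambda\le1/t$ at the start, the conditional probability of success is

$$\bigl(p_c(U)(1-\lambda)\bigr)^{t+K+1}\ge\varepsilon/n_*.$$

On $\mathcal E$, the inputs of a successful trial found a new node and all join it. By Lemma 4.2 c), this settles $c$. So there are at most $k$ successes.

A trial contains at most one outlier. The wait for the next idle time contains at most $t$ outliers that are not steals. Suppose that $U\ne\emptyset$ at time $H$. By (15), except with probability $o(1)$, at least $w_0H/(3t)$ trials have then been completed. By (16), at least $w_0H/(4t)$ of them began with $\lambda\le1/t$. Since $H/(tn_*)\to\infty$, comparison with a binomial variable shows that so many such trials contain more than $k$ successes w.h.p. Hence all clusters are settled by time $H$ w.h.p.

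*Step 4) Conclusion.* Let $v_c$ be the settled node of cluster $c$. Lemma 4.2 b) gives property a) of recovery. Lemma 4.2 c) bounds the size of every other node by $t+K$.

After time $H$, each input removes a given coordinate of $D\setminus S_c$ with conditional probability at least $w_c(1-q)$. So $D=S_c$ w.h.p. after $C_0\log m$ further inputs. Finally, by (E3) and (8), each of the $N$ inputs with another label comes within $\sigma$ of $J_{ci}$ for at most $(q+\eta)s_c+\eta\rho+h<\rho$ coordinates $i\in S_c$. This proves i).

*Proof of ii):* At most $N/t+1$ nodes are ever committed, so we may assume that $n/n_*\to0$. Divide the stream into *epochs*, the $j$th of which ends when the $j$th node becomes mature. Put $R_0=t^{K+1}$ and $\xi=1/(tR_0)$.

*Step 1) Quiet nodes.* The *hazard* of a rich unsettled node is the conditional probability that the next input is residual and that the node is eligible for it. Call the node *quiet* if its hazard is at most $\xi$. It then stays quiet until it wins an input. An unsettled $c$-pure node has hazard at least $w_c$, so quiet nodes are not pure.

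We claim that, on $\mathcal E$, a quiet node that wins an input is never eligible again. Given the label of that input, $r\ge\rho$ has probability less than $1/2$. By (12), the conditional mean $\mu$ of $r$ must therefore satisfy $\mu-\eta(\mu+\rho)<\rho$. Then (E4) gives $r\le(1+5\eta)\rho$. By Lemma 4.2 a), every later match has size at most $(1-\theta)(1+5\eta)\rho<\rho$. This proves the claim, and we disregard such nodes after their win.

Call the remaining rich unsettled nodes *active* if they are not quiet. An epoch is *calm* if no node is active at its start. It is *regular* if, at its start, there are at most $R_0$ rich nodes and all of them came from calm epochs. At the start of a regular epoch, only the most recent rich node can be active.

Let $E$ be the set of inputs for which some quiet node is eligible at the start of a regular epoch. A fresh input is residual and lies in $E$ with probability at most $R_0\xi=1/t$. During the epoch, these quiet nodes can win only inputs in $E$.

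*Step 2) Regular epochs that are not calm.* The first input of such an epoch is a steal with conditional probability greater than $\xi$. The first $R_0$ rich nodes make at most $KR_0$ steals. So the expected number of these epochs is at most $(KR_0+1)/\xi$, a fixed power of $t$ up to a constant.

In such an epoch, an outlier outside $E$ goes to the active node or to the new node. If the new node is rich, the first $t$ inputs of the epoch therefore contain at most $2K$ outliers outside $E$. This has conditional probability at most $e^{-\varepsilon t}$. Hence w.h.p. none of these epochs produces a rich node.

*Step 3) Calm regular epochs.* During such an epoch, $U$ does not change, and every residual input outside $E$ joins the new node. If $U=\emptyset$, the node cannot be rich. Otherwise, let $p=\max_{c\in U}p_c(U)$.

If the node is rich, then for some $c\in U$ all but $K$ of the first $t$ residual inputs have label $c$ or lie in $E$. This has conditional probability at most

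$$k\binom tK(p+C/t)^{t-K}\le Ct^Kp^t.$$

On the other hand, with conditional probability at least $(p-C/t)^{t+K+1}\ge\varepsilon p^t$, the first $t+K+1$ residual inputs all have a given heaviest label in $U$ and lie outside $E$. Such a run settles a cluster before another calm epoch begins. On $\mathcal E$ there are at most $k+1$ such runs, allowing for one that is cut off by the end of the stream.

It follows that $\mathbb E\sum p^t\le C$, where the sum is over calm regular epochs with $U\ne\emptyset$. These epochs therefore produce at most $Ct^K=o(R_0)$ rich nodes in expectation. Together with Step 2, this shows that w.h.p. every epoch is regular and every rich node comes from a calm epoch.

*Step 4) Conclusion.* Let $U_*$ attain the minimum defining $p_*$. A node that eventually settles is pure and rich when it becomes mature. So the first settlement in $U_*$ requires, w.h.p., a calm regular epoch with $U\supseteq U_*$ in which the first $t$ residual inputs all have one label $c\in U_*$ or lie in $E$. For each epoch this has conditional probability at most

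$$k(p_*+C/t)^t\le C/n_*.$$

There are at most $n=o(n_*)$ epochs, so w.h.p. no cluster in $U_*$ settles. Settled nodes are pure, and all other nodes have at most $t+K$ members. Every cluster in $U_*$ is therefore missed. ∎

### D. Proof of Theorem 3.2

Here matching means equality, so the learning rule has no effect on the coordinates in $D$. We use a new constant $K$ and redefine "settled" and "epoch" below.

*Step 1) Match sizes depend essentially on the labels.* For a node with $u$ members, of which $u_c$ have label $c$, put

$$a_0=bq^{u-1},\qquad a_c=s_cq^{\,u-\max(u_c,1)}\ \ (c\ge1),\qquad a=\sum_{c=0}^ka_c.$$

Let $a^{(c)}$ be the value of $a$ after adding a member with label $c$. Then

$$a^{(c)}=\begin{cases}qa+(1-q)a_c,&c\ge1\text{ and }u_c\ge1,\\ qa,&\text{otherwise.}\end{cases}\tag{17}$$

Both $a$ and $a^{(c)}$ are nonincreasing as members are added.

If $u_c=0$, then $D\cap S_c$ consists of the coordinates in $S_c$ on which all members agree. If $u_c\ge1$, it consists of those on which every member with another label takes the cluster's value. Each of these two sets is obtained by successive independent thinning with retention probability $q$. We enlarge $\mathcal E$ to include (12) for $q^v$ times their prospective sizes. The proof of Lemma 4.1 then gives

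$$\bigl||D|-a\bigr|\le C\eta(a+\rho),\qquad|r-a^{(c)}|\le C\eta(a^{(c)}+\rho).$$

By (10), a node is eligible for label $c$ exactly when $a^{(c)}>\rho$. In that case

$$T=(1+O(\eta))\,L\,a^{(c)}/a.\tag{18}$$

Every committed node has $a>(1+\delta)\rho$.

*Step 2) The automaton.* Call a node *open* if $qa>\rho$, and *closed* otherwise. An open node is eligible for every input, so at most one node is open. A closed node is eligible only for labels $c\ge1$ with $u_c\ge1$, and then

$$a^{(c)}/a\ge q(1+\delta)/(1-\delta).$$

By (18), it beats an open node with $u_c=0$, whose ratio is $q$.

Call a node a *home* of $c\ge1$ if it has $u_c\ge1$ and is eligible for $c$. By monotonicity, a node can become a home of $c$ only on receiving its first member with that label. By the preceding comparison, this cannot happen while another home exists. So each cluster has at most one home, and on $\mathcal E$ the network obeys the following rule.

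> An input goes to the home of its label if there is one. Otherwise it goes to the open node if there is one. Otherwise it founds a node, if a noncommitted node remains.

This rule depends only on the labels, and we analyze it from now on. It has three further properties, for a suitable $K$.

(P1) A node with fewer than $t$ members is open. A node with $t+K$ outliers among its members is closed. The second claim uses $m\le(k+1)b$.

(P2) Suppose that a closed node wins an input with label $c$. Afterward it is eligible for no other label, since $a^{(e)}$ for $e\ne c$ is then at most $q$ times the previous value of $a$. If $a_c>\rho$, it remains the home of $c$ forever, and we call the node and the cluster *settled*. If $a_c<\rho$, then $a-a_c$ is multiplied by $q$ at each win and must stay above $2\delta\rho$. The node then wins at most $K$ inputs while closed.

(P3) When $u_c\ge1$, we have $a_c>\rho$ exactly when $u-u_c\le f_c$. A closed home of $c$ has $(1-q)a_c\ge2\delta\rho$ by (17), so $u-u_c\le f_c+K$.

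The $j$th *epoch* ends when the $j$th node closes. By (P1), it contains at least $t$ inputs and at most $t+K$ outliers. Hence w.h.p. every epoch has length at most $C\log m$, and every unsettled node has at most $C\log m$ members.

*Step 3) Recovery.* As before, assume that $H/t+1\le n$. Consider the start of an epoch at which the set $U$ of unsettled clusters is nonempty. Choose $c\in U$ with $\pi_c(U)\ge1/n_*$. We claim that, with conditional probability at least $\varepsilon/n_*$, another cluster is settled no later than the first input after this epoch. We impose three requirements in turn, stopping if a cluster settles along the way.

First, require label $c$ until it founds the new node. By (P2), this takes at most $K+1$ inputs.

Second, follow the node until the first moment at which $a<(k+1)Q^2\rho$. At that moment $a\ge(k+1)Q\rho$, so the node is still open. Require that some $e\ge1$ then has $u_e\ge1$ and $a_e>\rho$. This holds whenever at most $f_c$ of the first $t$ inputs after the founder with labels in $U\cup\{0\}$ have a label other than $c$, an event of probability $\pi_c(U)$. There are two cases.

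- If $a_0<\rho$, then some $a_e>\rho>a_0$, and $s_e\le b$ forces $u_e\ge2$.
- If $a_0>\rho$, then $u\le t$. The node has received every input with label $c$ since its founding. If it had $f_c+1$ foreign members, all $t$ of the inputs in question would have been presented, giving $u\ge1+(t-f_c)+(f_c+1)>t$. So $a_c>\rho$ by (P3).

Third, require label $e$ until $a-a_e<\delta\rho$ or the node closes, then outliers until it closes, and then label $e$ once more. This takes a bounded number of inputs. We have $a_e>\rho$ at closure, either because $a_e$ has not changed or because $a>(1+\delta)\rho$. So the last input settles $e$.

The first and third requirements have probabilities bounded below, and the claim follows.

W.h.p. at least $w_0H/(2t)$ epochs are completed by time $H$. Apply the claim to every second epoch. Since $H/(tn_*)\to\infty$, all $k$ clusters are settled by time $H$ w.h.p. The irrelevant coordinates then disappear as in Step 4 of the proof of Theorem 3.1 i). A closed node has $a<(1-\delta)Q\rho$, so $|D|<Q\rho$. This proves i).

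*Step 4) Failure.* The case $N<t$ is trivial, so we may again assume that $n/n_*\to0$. Fix a set $U$ attaining the maximum in (5), so that $\pi_c(U)\le1/n_*$ for every $c\in U$. Stop at the first settlement of a member of $U$. Put

$$\psi=\max_{c\in U}\mathbb P\{\mathrm{Bin}(t,1-p_c(U))\le f_c+(k+1)K\}.$$

We first show that

$$\psi^2\le C/n_*.\tag{19}$$

Write $p=p_c(U)$. Raising the cutoff of the binomial distribution function from $f$ to $f+1$ multiplies it by at most $1+t/(p(f+1))$. If $f_c\ge(1-p)t/2$, the probability in the definition of $\psi$ is therefore at most $C\pi_c(U)$. Otherwise it is at most both $e^{-\varepsilon t}$ and $(Ct)^{(k+1)K}\pi_c(U)$. Either case gives (19).

Call an epoch *clean* if no member of $U$ has a home at its start. In a clean epoch, every input with a label in $U\cup\{0\}$ joins the new node. In any epoch, (P2) shows that at most $kK$ such inputs go elsewhere.

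Suppose that at most $d$ such inputs go elsewhere, and that the new node closes with $u-u_c\le f$ for some $c\in U$. By (P1), it has at least $t-f$ members with label $c$. So among the first $t$ inputs with labels in $U\cup\{0\}$ from the start of the epoch, at most $f+d$ have a label other than $c$. Together with (P3), this gives two conditional bounds.

- Any epoch leaves a closed home for some member of $U$ with probability at most $k\psi$.
- A clean epoch produces a node able to settle a member of $U$ with probability at most $k/n_*$.

At the start of an epoch that is not clean, the next input goes to a closed home of a member of $U$ with probability at least $\min_cw_c$. Each such home wins at most $K$ inputs up to the stopping time. So the expected number of epochs that are not clean is at most $Cn\psi$. By (19), the probability that any member of $U$ settles is at most

$$\frac{kn}{n_*}+Cn\psi\cdot k\psi\le\frac{Cn}{n_*}\to0.$$

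Unsettled nodes have at most $C\log m$ members, and a settled node of cluster $e$ has at most $f_e=O(\log m)$ foreign members. So every cluster in $U$ is missed w.h.p. ∎

## V. Discussions

Theorem 3.1 assumes that a cluster has width at most $\sigma$ in each relevant coordinate. This covers Gaussian coordinates with standard deviation at most $\sigma/\sqrt{8(A+2)\ln m}$, since w.h.p. none of them strays more than $\sigma/2$ from its mean. Some restriction of this kind is necessary.

***Proposition 5.1:*** Drop the width assumption. Suppose that, given the label, the coordinates are independent and each falls in any interval of length $2\sigma$ with probability at most $1-\nu$. If $\nu\rho\ge C_0\log m$, then w.h.p. every node has at most $1+(2/\nu)\ln m$ members.

*Proof:* For each node and input, the number of mismatches is a sum of independent indicators with mean at least $\nu|D|\ge\nu\rho$. By Chernoff's bound, it is at least $\nu|D|/2$ except with probability $e^{-\nu\rho/8}$. A union bound over nodes and inputs shows that w.h.p. every win multiplies $|D|$ by at most $1-\nu/2$. Initially $|D|=m$, and $|D|$ never falls below one. ∎

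Thus, with Gaussian noise whose standard deviation is a fixed multiple of $\sigma$, PART misses every cluster once $\rho$ is a large enough multiple of $\log m$. The experiment in [6] uses such noise with $m=100$ and $\rho=10$, so our asymptotic theorems do not describe it literally. Two of its features nevertheless appear in Theorem 3.2: small categories have to be discarded, and the dimensions found form a subset of the true ones whose size is governed by $\rho$.

Several questions remain open. We have not treated resonant values of $\rho$, more than one pass, or the best constant $C_0$. For real-valued data, we have not treated vigilance below the window (8), and our lower bound requires disjoint subspaces. Finally, the failure in Proposition 5.1 occurs because a single mismatch removes a dimension permanently. It would be interesting to know whether slower learning of the bottom-up weights gives recovery under noise of fixed variance.
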